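\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\TC}{\mathsf{TC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wt}{\operatorname{wt}}
\def\*#1{\mathbf{#1}}
\allowdisplaybreaks

\title{Solving Toeplitz Systems in Logarithmic Space, and\\ Integer Linear Systems in Polynomial Time and Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

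\begin{document}
\maketitle

\begin{abstract}
We show that every integer linear system with $n$ unknowns and $\poly(n)$ bits can be solved exactly by a deterministic algorithm that runs in polynomial time and space $O(n/2^{c\sqrt{\log n}})$, for any constant $c$.
No bound on the condition number is needed.
This matches the best known bound for directed connectivity, which is a special case.

The algorithm comes from a result on structured systems.
Over any sufficiently large field, the determinant of a block Toeplitz matrix with blocks of order $r$ reduces, in constant depth and polynomial size, to iterated products of matrices of order $3r$.
Hence integer Toeplitz systems can be solved exactly in logarithmic space, and the Toeplitz determinant has polynomial-size formulas over every infinite field.
We also give a $\TC^0$-reduction in the opposite direction, from iterated integer matrix products to block Toeplitz systems.
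\end{abstract}

\section{Introduction}
How much memory is needed to solve $\*A\*x=\*b$ if the input can be reread but not overwritten?
For an integer system with $n$ unknowns and $\poly(n)$ bits there are two classical answers.
The parallel algorithms for linear algebra \cite{Csanky76,BGH82,Berkowitz84} give space $O(\log^2 n)$ and time $n^{O(\log n)}$.
Running them sequentially modulo small primes gives polynomial time, but keeps vectors of length $n$ in memory.

Approximate solutions can be cheaper.
Well-conditioned systems can be approximately solved in quantum logarithmic space \cite{TaShma13}.
For undirected Laplacians there are a probabilistic logarithmic-space solver \cite{DLT17} and a deterministic nearly logarithmic-space solver \cite{MRSV17}, and a recent preprint proves $\mathsf{L}=\mathsf{BPL}$ \cite{OpenAI26}.
Huang \cite{Huang20} showed that the reductions of Kyng and Zhang \cite{KZ17}, from general systems to 2-commodity, truss and total variation systems, are computable in $\TC^0$.
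As he observed, such a reduction can also be used constructively: a solver that saves space on the structured class saves space on every system.

In this paper we carry out that plan with a different structured class, the block Toeplitz matrices.
We show that their space complexity is that of multiplying matrices about as large as one block.
We then use them to solve general systems exactly.

\subsection{Our results}
Space is counted in bits, with read-only input and write-only output.
We write $N$ for the length of the input, in which matrices are listed entry by entry in binary.
By \emph{solving} $\*A\*x=\*b$ we mean computing $\*A^+\*b$, the least-squares solution of minimum norm, as a vector of fractions that need not be in lowest terms.
This vector satisfies the system whenever the system is consistent.

\begin{theorem}\label{thm:general}
Given an $m\times n$ integer matrix $\*A$, an integer vector $\*b$ and an integer $2\le k\le n$, we can deterministically compute $\rank\*A$, the vector $\*A^+\*b$ and, if $m=n$, also $\det\*A$, in
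\[
\text{time } N^{O(1)}\cdot 2^{O(\log^2 k)}\qquad\text{and space } O\Big(\frac nk\,\log k\,\log N\Big).
\]
In particular, if $N\le\poly(n)$, then for every constant $c$ this can be done simultaneously in polynomial time and space $O(n/2^{c\sqrt{\log n}})$.
\end{theorem}

We know of no published polynomial-time algorithm for these problems that uses $o(n)$ space.
Barnes, Buss, Ruzzo and Schieber \cite{BBRS98} obtained space $n/2^{\Theta(\sqrt{\log n})}$ in polynomial time for directed $st$-connectivity, and this is still the best bound known (see \cite{Edenhofer26}).
Connectivity is a special case of Theorem~\ref{thm:general}: if $\*W$ is the adjacency matrix of an $n$-vertex digraph, then $t$ is reachable from $s$ exactly when the $(s,t)$ entry of $((n+1)\*I-\*W)^{-1}$ is nonzero.
So a better space bound in polynomial time would also improve on \cite{BBRS98}.
The part of their algorithm that handles short paths extends to counting walks \cite{Edenhofer26,CDKMR26}.
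For walks of length $\ell$ it divides the vector length by $k$ and multiplies the time by $k^{O(\log\ell)}$.
A determinant involves walks of length $n$, for which this time is polynomial only when $k$ is constant.

We turn to structured systems.
Let $\*Z$ be the $n\times n$ matrix that shifts a vector down by one position, and let $\nabla\*A=\*A-\*Z\*A\*Z^\top$.
If $\nabla\*A=\sum_{j=1}^r\*g_j\*h_j^\top$, then $\*A$ has \emph{displacement rank} at most $r$, and the vectors $\*g_j,\*h_j$ are \emph{generators of length $r$} \cite{KKM79}.
They determine $\*A$.
If $\*A$ is an array of rectangular Toeplitz matrices with $a$ block rows and $a'$ block columns, then $\nabla\*A$ is supported on $a$ rows and $a'$ columns, so generators of length $a+a'$ can be read off directly.

\begin{theorem}\label{thm:structured}
Given integer generators of length $r\le n$ for an $n\times n$ matrix $\*A$, and an integer vector $\*b$, we can deterministically compute $\det\*A$, $\rank\*A$ and $\*A^+\*b$
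\begin{enumerate}[(i)]
\item in polynomial time and space $O(r\log N)$, or
\item in space $O(\log N\log 2r)$.
\end{enumerate}
In particular, square integer Toeplitz and Hankel systems can be solved in logarithmic space.
\end{theorem}

The best published bounds that we know for arbitrary Toeplitz matrices are the depth and space $O(\log^2 n)$ that hold for all matrices; see \cite{Pan00} for parallel algorithms that exploit the structure to save processors.
Constant-depth arithmetic circuits are known for special cases.
Bini \cite{Bini84} inverted triangular Toeplitz matrices, and Andrews and Wigderson \cite{AW24} computed resultants, polynomial GCDs and inverses of Sylvester and B\'ezout matrices.
Ferman \cite{Ferman26} proved that polynomial size and constant depth do not suffice for the whole extended Euclidean scheme or for Pad\'e approximation.
Theorem~\ref{thm:structured} puts the Euclidean scheme, and two of its standard applications, in logarithmic space.

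\begin{corollary}\label{cor:poly}
The following can be done in logarithmic space, with polynomials given by their full coefficient lists:
\begin{enumerate}[(i)]
\item computing all monic remainders in the Euclidean algorithm and their B\'ezout cofactors, for two polynomials with coefficients in $\ZZ$ or in a finite field of size $N^{O(1)}$;
\item counting the distinct real roots of a nonzero integer polynomial;
\item decoding a Reed--Solomon code over a field of size $N^{O(1)}$, when the number of errors is less than half the minimum distance.
\end{enumerate}
\end{corollary}

All of these follow from one algebraic reduction.
A \emph{$\Pi_w$-circuit} over a field is an arithmetic circuit with two kinds of unbounded fan-in gates.
A linear gate outputs a fixed affine combination of its inputs.
A product gate reads a sequence of square matrices of the same order, at most $w$, and outputs one entry of their product.
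The size is the number of wires.
Thus $\Pi_1$-circuits are ordinary arithmetic circuits.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds over every field with at least $(2nr)^C$ elements.
The determinant of the block Toeplitz matrix $(\*G_{i-j})_{0\le i,j<n}$, with blocks of order $r$, has a $\Pi_{3r}$-circuit of depth at most $C$ and size at most $(2nr)^C$.
Over a prime field $\FF_p$ the circuit can be printed in space $O(\log(nrp))$.

Consequently this determinant has a fan-in two formula of depth $O(\log(2nr)\log 2r)$.
For constant $r$ the formula has polynomial size.
\end{theorem}

The idea is as follows.
An entry of a power of a Toeplitz matrix is a sum over walks on $\ZZ$ that may jump far but must stay in an interval.
We allow all walks, and penalize those that leave the interval by a potential that is a sum of two geometric sequences.
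Now view sequences as coefficients of Laurent polynomials, and evaluate these along a geometric progression.
The jumps become diagonal, and the potential becomes a step to a neighboring point.
What remains is a tridiagonal matrix.
The same exchange of jumps and potential is known in spectral theory as Aubry duality \cite{AA80}.
We remove the error caused by the penalty by interpolation, as in Bini's passage from approximate to exact algorithms \cite{Bini80}.

Finally, the product gates are necessary.

\begin{theorem}\label{thm:hard}
There is a $\TC^0$-reduction from computing an entry of a product of integer matrices of order $w$ to solving one nonsingular integer block Toeplitz system with blocks of order $3w$.
After a permutation of rows and columns, this system has displacement rank at most $6w$.
\end{theorem}

So systems of displacement rank $\Theta(w)$ and products of matrices of order $\Theta(w)$ have the same space complexity, up to constant factors, an additive $O(\log N)$ and a polynomial change in $N$.
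By Barrington's theorem \cite{Barrington89}, constant displacement rank is already $\NC^1$-hard.
Our results do not improve the $O(\log^2 n)$ space bound for general systems when time is unrestricted.

\section{Reductions to matrix products: the easy parts}\label{sec:easy}
We call a family of circuits \emph{shallow} if its depth is an absolute constant and its size is polynomial in the parameters of the problem.
In this section and the next, the field has more elements than a suitable fixed polynomial in these parameters.
A circuit of size $\sigma$ over $\FF_p$ is \emph{uniform} if it can be printed, with its constants, in space $O(\log(\sigma p))$.

\begin{fact}[\cite{HAB02}]\label{fact:hab}
Iterated sums and products of integers, integer division, and recovery of an integer from its residues modulo a list of $O(\log N)$-bit primes are in uniform $\TC^0$, and hence in logarithmic space.
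By packing coefficients into one integer, the same holds for iterated products of dense integer polynomials in a constant number of variables.
\end{fact}

Our circuits work with Laurent polynomials in a constant number of auxiliary variables, with polynomially bounded exponents.
Such a polynomial is represented by one gate for each coefficient.
Extracting a coefficient, truncating, and substituting a monomial for a variable are then linear operations.

\begin{lemma}\label{lem:tools}
Consider matrices of order at most $w$ whose entries are such Laurent polynomials.
Shallow $\Pi_w$-circuits can compute
\begin{enumerate}[(a)]
\item the sum or the product of polynomially many matrices;
\item $\*P^{-1}\bmod u^d$, if $\*P$ is polynomial in the variable $u$, $\*P\equiv\*I\pmod u$, and $d$ is polynomially bounded;
\item the determinant of a matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The exponents of the result are polynomially bounded.
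Evaluate the matrices on a polynomial-size grid of points with nonzero coordinates, add or multiply at each point, and interpolate.
Evaluation and interpolation are linear.

(b) We have $\*P^{-1}\equiv\sum_{j<d}(\*I-\*P)^j\pmod{u^d}$, so (a) applies.

(c) We use Chistov's method \cite{Chistov85}.
Let $\*X$ have order $a\le w$, let $\*X_j$ be its leading principal submatrix of order $j$, and let $v$ be a new variable.
By Cramer's rule, $((\*I-v\*X_j)^{-1})_{jj}=\det(\*I-v\*X_{j-1})/\det(\*I-v\*X_j)$.
The product of these series over $1\le j\le a$ is $1/\det(\*I-v\*X)$.
Compute it and invert it modulo $v^{a+1}$ using (a) and (b).
The coefficient of $v^a$ in the result is $(-1)^a\det\*X$.
\end{proof}

Every circuit below consists of a constant number of rounds of these operations, so exponents and sizes stay polynomial.
All of them are uniform over $\FF_p$.
Indeed, the wiring is described by a constant number of nested loops over polynomial ranges.
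With interpolation nodes $1,2,3,\dots$, the constants are products of signs, powers of the nodes and coefficients of Lagrange polynomials.
These are computable in logarithmic space by Fact~\ref{fact:hab}, with inverses modulo $p$ found by exhaustive search.

We will evaluate the circuits in three ways.

\begin{lemma}\label{lem:eval}
Consider a $\Pi_w$-circuit of constant depth and size $\sigma\ge2$.
\begin{enumerate}[(a)]
\item Each output has a fan-in two formula of depth $O(\log\sigma\log 2w)$.
\end{enumerate}
If the circuit is uniform over $\FF_p$ and $\sigma,p\le N^{O(1)}$, then, given access to its inputs, it can be evaluated
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item in time $N^{O(1)}$ and space $O(w\log N)$, or
\item in space $O(\log N\log 2w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace each gate by a balanced binary tree of additions or of matrix multiplications.
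One matrix multiplication has depth $O(\log 2w)$.

For (b) and (c), we recompute an input of a gate whenever it is needed.
Since the depth is constant, it suffices to prove the bounds for a single gate.
A linear gate needs one accumulator.
For a product gate in (b), start with a standard basis vector and multiply it by the matrices one at a time.
This needs two vectors of length $w$.

For (c) we use the register method of Ben-Or and Cleve \cite{BC92}.
Keep three registers $\rho_1,\rho_2,\rho_3\in\FF_p$.
For the product $\*X$ of an interval of factors, we implement the instruction $\rho_1\leftarrow\rho_1\pm\*X_{ab}\rho_2$ without changing the other registers.
This is immediate for one factor.
Otherwise split the interval in half, so that $\*X=\*Y\*Y'$, and for each index $c$ recursively execute
\[
\rho_1\leftarrow\rho_1\mp\*Y_{ac}\rho_3,\quad
\rho_3\leftarrow\rho_3+\*Y'_{cb}\rho_2,\quad
\rho_1\leftarrow\rho_1\pm\*Y_{ac}\rho_3,\quad
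\rho_3\leftarrow\rho_3-\*Y'_{cb}\rho_2 .
\]
The net effect is to add $\pm\*Y_{ac}\*Y'_{cb}\rho_2$ to $\rho_1$.
Each of the $O(\log N)$ stack frames stores only $c$ and a position in this list.
The current interval, indices, sign and roles of the registers can be recomputed from the stack.
Starting from $(0,1,0)$ we obtain the required entry.
\end{proof}

We now split the proof of Theorem~\ref{thm:main} into steps, using two classes of matrices.

\begin{definition}
\begin{itemize}
\item Given matrices $\*G_a$ of order $r$ for $|a|<n$, let $\*T_h=(\*G_{i-j})_{0\le i,j<h}$ for $h\le n$.
We write $(\*T_h^\ell)_{00}$ for the top left block of its $\ell$-th power.
\item A \emph{path matrix} is a block tridiagonal matrix whose diagonal blocks are arbitrary matrices of Laurent polynomials, whose superdiagonal blocks all equal $\alpha\*I$, and whose subdiagonal blocks all equal $\beta\*I$.
Here $\alpha$ and $\beta$ are monomials in the auxiliary variables, with coefficient $1$.
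We write $\*1$ for the block column all of whose blocks are $\*I$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:steps}
For blocks of order $r$, there are shallow $\Pi_{3r}$-circuits that compute
\begin{enumerate}[(i)]
\item\label{step:path} $\*J^m\*1$ from a path matrix $\*J$ with $K$ diagonal blocks (with parameters $K,r,m$ and the bound on the exponents);
\item\label{step:det} $\det\*T_n$ from the blocks $(\*T_h^\ell)_{00}$ for $1\le h\le n$ and $0\le\ell\le nr$ (with parameters $n,r$);
\item\label{step:main} $(\*T_n^\ell)_{00}$ from the blocks $\*G_a$ (with parameters $n,r,\ell$).
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:main} follows by applying (\ref{step:main}) to each $\*T_h$, then (\ref{step:det}), and then Lemma~\ref{lem:eval}(a).
Part (\ref{step:main}) is the new step, and we prove it in Section~\ref{sec:main} using (\ref{step:path}).
The other two parts use standard methods.

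\paragraph*{From path matrices to matrix products}
\begin{proof}[Proof of Lemma~\ref{lem:steps} (\ref{step:path})]
Let $\*D_1,\dots,\*D_K$ be the diagonal blocks and let $u$ be a new variable.
Let $\*y_1,\dots,\*y_K$ be the blocks of the power series $(\*I-u\*J)^{-1}\*1$, and put $\*y_0=\*y_{K+1}=\*0$.
Then $(\*J^m\*1)_i=[u^m]\*y_i$, where brackets denote a coefficient, and
\[
(\*I-u\*D_i)\*y_i-u\alpha\*y_{i+1}-u\beta\*y_{i-1}=\*I\qquad(1\le i\le K).
\]
Set $\*Y_0=\*0$ and $\*Y_i=(u\alpha)^{i-1}\*y_i$ for $i\ge1$.
Multiplying the $i$-th equation by $(u\alpha)^{i-1}$ gives
\[
\begin{pmatrix}\*Y_{i+1}\\ \*Y_i\\ (u\alpha)^{i}\*I\end{pmatrix}
=\*M_i\begin{pmatrix}\*Y_{i}\\ \*Y_{i-1}\\ (u\alpha)^{i-1}\*I\end{pmatrix},
\qquad
\*M_i=\begin{pmatrix}\*I-u\*D_i&-u^2\alpha\beta\*I&-\*I\\ \*I&\*0&\*0\\ \*0&\*0&u\alpha\*I\end{pmatrix}.
\]
Let $\*P_i$ and $\*R_i$ be the $(1,1)$ and $(1,3)$ blocks of $\*M_{i-1}\cdots\*M_1$, so that $\*Y_i=\*P_i\*Y_1+\*R_i$.
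At $u=0$, each $\*M_i$ maps both block columns $(\*I;\*0;\*0)$ and $(\*I;\*I;\*0)$ to $(\*I;\*I;\*0)$.
Hence $\*P_i\equiv\*I\pmod u$.
The condition $\*Y_{K+1}=\*0$ now gives $\*Y_1=-\*P_{K+1}^{-1}\*R_{K+1}$, and therefore
\[
(\*J^m\*1)_i=\alpha^{1-i}\,[u^{m+i-1}]\big(\*R_i-\*P_i\*P_{K+1}^{-1}\*R_{K+1}\big).
\]
The inverse is needed only modulo $u^{m+K}$.
All the matrices have order at most $3r$, so Lemma~\ref{lem:tools} applies.
\end{proof}

\paragraph*{From Toeplitz determinants to Toeplitz powers}
\begin{proof}[Proof of Lemma~\ref{lem:steps} (\ref{step:det})]
This is a block version of Chistov's method.
Let $\*F_h=\sum_{\ell\ge0}u^\ell(\*T_h^\ell)_{00}$, the top left block of $(\*I-u\*T_h)^{-1}$.
Deleting the first block row and column of $\*T_h$ leaves $\*T_{h-1}$.
The Schur complement formula therefore gives $\det\*F_h=\det(\*I-u\*T_{h-1})/\det(\*I-u\*T_h)$, where an empty determinant is $1$.
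Thus
\[
\det\*T_n=(-1)^{nr}\,[u^{nr}]\Big(\prod_{h=1}^n\det\*F_h\Big)^{-1}.
\]
The right side depends only on the $\*F_h$ modulo $u^{nr+1}$, and the product has constant term $1$.
It can be computed by Lemma~\ref{lem:tools} with $w=r$.
\end{proof}

\section{The main reduction}\label{sec:main}
Fix $n$, $r$ and $\ell$.
A \emph{walk} is a sequence of integers $\omega=(x_0,\dots,x_\ell)$ with $x_0=x_\ell=0$ and $|x_{i-1}-x_i|<n$ for all $i$.
Its weight is the matrix
\[
\wt(\omega)=\*G_{x_0-x_1}\*G_{x_1-x_2}\cdots\*G_{x_{\ell-1}-x_\ell}.
\]
The walk is \emph{confined} if $0\le x_i<n$ for all $i$.
Then $(\*T_n^\ell)_{00}$ is the total weight of the confined walks.

\begin{definition}\label{def:f}
Let $q,z,t$ be auxiliary variables and let $\*G(z)=\sum_{|a|<n}\*G_az^a$.
For $x\in\ZZ$ define the \emph{potential}
\[
\lambda_x=q^{2x+1}+q^{2n-1-2x}.
\]
Define matrices $\*f_m(z)$ of order $r$, whose entries are Laurent polynomials in $q,z,t$, by $\*f_0(z)=\*I$ and
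\begin{equation}\label{eq:rec}
\*f_{m+1}(z)=t\,\*G(z)\,\*f_m(z)+q\,\*f_m(q^2z)+q^{2n-1}\,\*f_m(q^{-2}z).
\end{equation}
\end{definition}

The potential is chosen so that the rational function $1/(1-\lambda_x)$ has value $1$ at $q=0$ when $0\le x<n$, and value $0$ otherwise.

\begin{example}
Let $n=2$, $r=1$ and $\ell=2$, and write $g_a$ for $\*G_a$.
The walks $(0,0,0)$ and $(0,1,0)$ are confined, and $(0,-1,0)$ is not.
We have $\lambda_0=\lambda_1=q+q^3$ and $\lambda_{-1}=q^{-1}+q^5$, so
\[
\sum_\omega\wt(\omega)\prod_{i=0}^2\frac1{1-\lambda_{x_i}}
=\frac{g_0^2+g_{-1}g_1}{(1-q-q^3)^3}-\frac{q\,g_1g_{-1}}{(1-q-q^3)^2(1-q+q^6)}.
\]
At $q=0$ this equals $g_0^2+g_{-1}g_1=(\*T_2^2)_{00}$.
\end{example}

The recurrence \eqref{eq:rec} can be read in two ways.
On the values of $\*f_m$ along a geometric progression it is tridiagonal.
On the coefficients of $\*f_m$ it generates all walks with their potentials.

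\begin{claim}\label{clm:values}
Let $\*J$ be the path matrix with block indices $-m,\dots,m$, diagonal blocks $t\,\*G(q^{2i}z)$, $\alpha=q$ and $\beta=q^{2n-1}$.
Then $\*f_m(z)=(\*J^m\*1)_0$.
\end{claim}

\begin{proof}
We show by induction on $j\le m$ that $(\*J^j\*1)_i=\*f_j(q^{2i}z)$ whenever $|i|\le m-j$.
This holds for $j=0$.
If $|i|\le m-j-1$, then by the induction hypothesis
\[
(\*J^{j+1}\*1)_i=t\,\*G(q^{2i}z)\,\*f_j(q^{2i}z)+q\,\*f_j(q^{2i+2}z)+q^{2n-1}\,\*f_j(q^{2i-2}z),
\]
which is $\*f_{j+1}(q^{2i}z)$ by \eqref{eq:rec}.
\end{proof}

\begin{claim}\label{clm:coeffs}
Let $\*S_j=[t^\ell z^0]\,\*f_{\ell+j}(z)$, a matrix of Laurent polynomials in $q$.
As power series in a new variable $s$,
\[
\sum_{j\ge0}s^j\*S_j=\sum_\omega\wt(\omega)\prod_{i=0}^{\ell}\frac1{1-s\lambda_{x_i}},
\]
where the sum is over all walks.
\end{claim}

\begin{proof}
Let $\Gamma$ be the operator of left multiplication by $\*G(z)$, and let $(\Lambda\*f)(z)=q\,\*f(q^2z)+q^{2n-1}\*f(q^{-2}z)$.
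Then $\*f_m=(\Lambda+t\Gamma)^m\*I$, so
\[
[t^\ell]\,\*f_{\ell+j}=\sum_{j_0+\dots+j_\ell=j}\Lambda^{j_0}\Gamma\Lambda^{j_1}\Gamma\cdots\Gamma\Lambda^{j_\ell}\,\*I .
\]
If $\*X$ does not depend on $z$, then $\Lambda(\*Xz^x)=\lambda_x\*Xz^x$ and $\Gamma(\*Xz^x)=\sum_{x'}\*G_{x'-x}\*Xz^{x'}$, summed over $|x'-x|<n$.
Apply the operators from right to left, starting at the exponent $x_\ell=0$, and take the coefficient at the exponent $x_0=0$.
This gives
\[
\*S_j=\sum_\omega\wt(\omega)\sum_{j_0+\dots+j_\ell=j}\lambda_{x_0}^{j_0}\cdots\lambda_{x_\ell}^{j_\ell}.
\]
Multiply by $s^j$ and sum over $j$.
\end{proof}

We would like to set $s=1$ and then $q=0$, but we can compute only polynomially many terms of the series.
These are enough, because its denominator does not depend on the input and has polynomial degree.
Let
\[
D=n\ell,\qquad \Omega=\{-D,\dots,n-1+D\},\qquad d=(\ell+1)(n+2D),\qquad \eta=2(\ell+1)D^2,
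\]
and define Laurent polynomials $Q_0,\dots,Q_d$ in $q$ by
\[
Q(s)=\prod_{x\in\Omega}(1-s\lambda_x)^{\ell+1}=\sum_{i=0}^dQ_is^i .
\]

\begin{claim}\label{clm:identity}
$\displaystyle(\*T_n^\ell)_{00}=[q^{-\eta}]\sum_{\substack{i,j\ge0\\ i+j\le d}}Q_i\,\*S_j$.
\end{claim}

\begin{proof}
Every walk stays in $\Omega$.
Let $\nu_x(\omega)\le\ell+1$ be the number of indices $i$ with $x_i=x$.
By Claim~\ref{clm:coeffs},
\[
Q(s)\sum_{j\ge0}s^j\*S_j=\sum_\omega\wt(\omega)\prod_{x\in\Omega}(1-s\lambda_x)^{\ell+1-\nu_x(\omega)}.
\]
The right side is a polynomial in $s$ of degree at most $d$.
Its value at $s=1$ is therefore the sum of the coefficients of $s^0,\dots,s^d$ on the left:
\begin{equation}\label{eq:cleared}
\sum_{i+j\le d}Q_i\,\*S_j=\sum_\omega\wt(\omega)\prod_{x\in\Omega}(1-\lambda_x)^{\ell+1-\nu_x(\omega)}.
\end{equation}

We find the term of lowest degree in $q$ in each product.
If $0\le x<n$, then both exponents in $\lambda_x$ are positive, and the lowest term of $1-\lambda_x$ is $1$.
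The other points of $\Omega$ are $x=-a$ and $x=n-1+a$ for $1\le a\le D$.
For both of them the lowest term of $1-\lambda_x$ is $-q^{-(2a-1)}$.

If $\omega$ is confined, then $\nu_x(\omega)=0$ at all these other points.
The lowest term of its product is then
\[
\prod_{a=1}^D\big(-q^{-(2a-1)}\big)^{2(\ell+1)}=q^{-\eta}.
\]
If $\omega$ is not confined, then at least one of these factors is missing, and every exponent in its product exceeds $-\eta$.
So the coefficient of $q^{-\eta}$ in \eqref{eq:cleared} is the total weight of the confined walks.
\end{proof}

Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{blocks $\*G_a$ of order $r$ for $|a|<n$, and an exponent $\ell$.}
\Output{the block $(\*T_n^\ell)_{00}$.}
\BlankLine
Expand $\prod_{x\in\Omega}(1-s\lambda_x)^{\ell+1}$ to get $Q_0,\dots,Q_d$\;\label{ln:Q}
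\For{$j\leftarrow0$ \KwTo $d$, in parallel,}{
  Form the path matrix $\*J$ of Claim~\ref{clm:values} for $m=\ell+j$\;\label{ln:J}
  $\*S_j\leftarrow[t^\ell z^0]\,(\*J^{m}\*1)_0$\;\label{ln:S}
}
\Return $[q^{-\eta}]\sum_{i+j\le d}Q_i\,\*S_j$\;\label{ln:out}
\caption{Reducing Toeplitz powers to path matrices}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:steps} (\ref{step:main})]
Algorithm~\ref{alg:main} is correct by Claims~\ref{clm:values} and~\ref{clm:identity}.
It uses a constant number of auxiliary variables, and all its ranges and exponents are polynomial in $n$ and $\ell$.
Line~\ref{ln:J} only copies inputs and constants.
Line~\ref{ln:S} has a shallow $\Pi_{3r}$-circuit by Lemma~\ref{lem:steps}~(\ref{step:path}).
Lines~\ref{ln:Q} and~\ref{ln:out} have shallow $\Pi_1$-circuits by Lemma~\ref{lem:tools}(a).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

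\section{Generalization to all linear systems, and a converse}
We now prove the remaining results.
We compose a constant number of algorithms in the usual way, recomputing a bit of an intermediate output whenever it is read.
The running times multiply, and the space bounds add, with an overhead of $O(\log N)$.

\paragraph*{From linear systems to determinants modulo primes}
Let $\*c=\*A^\top\*b$, let $\*e_i$ be the $i$-th standard basis vector, and put
\begin{equation}\label{eq:queries}
\*M(y,\theta,i)=\*A^\top\*A+y\*I+\theta\,\*c\,\*e_i^\top\qquad(\theta\in\{0,1\},\ 1\le i\le n).
\end{equation}

\begin{lemma}\label{lem:solve}
Fix a constant $C'$.
We can compute $\rank\*A$, $\*A^+\*b$ and, for square $\*A$, $\det\*A$ in logarithmic space, given an oracle for the determinants modulo $p$ of the matrices \eqref{eq:queries} with $y\in\{1,\dots,n+1\}$ and of $\*A$ itself if it is square.
The oracle is queried only on primes $N^{C'}<p\le N^{O(1)}$.
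\end{lemma}

\begin{proof}
Let $\chi(y)=\det(\*A^\top\*A+y\*I)$ and $\chi_i(y)=\det\*M(y,1,i)-\chi(y)$.
These polynomials have degree at most $n$.
Their coefficients, and $\det\*A$, are integers with $N^{O(1)}$ bits.
We compute them modulo polynomially many primes larger than $\max(N^{C'},n+1)$, by interpolation, and recover them by Fact~\ref{fact:hab}.

Since $\*A^\top\*A$ is real and symmetric, $\chi$ vanishes at $0$ to order exactly $\nu=n-\rank\*A$.
This gives the rank.
The formula for the determinant of a rank-one update gives
\[
\chi_i(y)/\chi(y)=\*e_i^\top(\*A^\top\*A+y\*I)^{-1}\*A^\top\*b .
\]
By the singular value decomposition, the right side tends to $(\*A^+\*b)_i$ as $y\to0^+$.
Hence $(\*A^+\*b)_i=[y^\nu]\chi_i\,/\,[y^\nu]\chi$.
\end{proof}

Below we take $C'$ large enough for all the interpolations that we use, including those in Theorem~\ref{thm:main}.

\paragraph*{From general matrices to block Toeplitz matrices}
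We use the block Krylov factorization behind the block Wiedemann algorithm \cite{Coppersmith94,EGGSV07}.
To avoid randomness we deform a fixed matrix for which the factorization is nonsingular, as in the division-free determinant algorithms of \cite{KV04}.

\begin{lemma}\label{lem:krylov}
Let $\*A$ have order $n=kr$, and split it into blocks of order $r$.
Let $\*U_0,\dots,\*U_{k-1}$ be the block columns of the identity, let $\*P$ be the permutation matrix with $\*P\*U_i=\*U_{(i+1)\bmod k}$, and let $\*B(y)=\*P+y\*A$.
Over $\FF_p$, for $p$ larger than a fixed polynomial in $n$, a uniform shallow $\Pi_{3r}$-circuit computes $\det\*A$ from the blocks
\[
(\*B(y)^j)_{00}\qquad(0\le j<2k,\quad y=1,\dots,2kn+1).
\]
\end{lemma}

\begin{proof}
Treat $y$ as a variable and write $\*B=\*B(y)$.
Let $\*K$ be the $n\times n$ matrix with block columns $\*B^j\*U_0$, and let $\*K'$ be the one with block rows $\*U_0^\top\*B^i$, where $0\le i,j<k$.
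For $e\in\{0,1\}$ the matrix
\[
\*H_e=\*K'\*B^e\*K=\big((\*B^{i+j+e})_{00}\big)_{0\le i,j<k}
\]
is block Hankel, and $\det\*H_1=\det\*B\cdot\det\*H_0$.
At $y=0$, the $(i,j)$ block of $\*H_0$ is $\*I$ if $k$ divides $i+j$, and is $\*0$ otherwise.
So $\det\*H_0$ has constant term $\pm1$, and as power series in $y$,
\[
\det\*A=[y^n]\det\*B=[y^n]\,\frac{\det\*H_1}{\det\*H_0}.
\]
Reversing the order of the block columns turns $\*H_e$ into a block Toeplitz matrix, and changes its determinant by a known sign.
By Theorem~\ref{thm:main} we can compute both determinants at $y=1,\dots,2kn+1$.
They have degree at most $2kn$, so we can interpolate them.
Finally, multiply both by the constant term of $\det\*H_0$ and divide modulo $y^{n+1}$ using Lemma~\ref{lem:tools}.
\end{proof}

Only powers below $2k$ remain.
These are short enough for the short-path procedure of \cite{BBRS98}, in the counting form also used in \cite{Edenhofer26,CDKMR26}.

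\begin{lemma}\label{lem:short}
Let $\*B$ be a matrix of order $kr$ over $\FF_p$, where $k\ge2$ and $kr,p\le N^{O(1)}$.
Given access to its entries, we can compute any entry of $\*B^j$ with $j<2k$ in time $N^{O(1)}2^{O(\log^2k)}$ and space $O(r\log k\log N)$.
\end{lemma}

\begin{proof}
For block indices $a,b$ and a stored vector $\*v\in\FF_p^r$, we compute $(\*B^j)_{ab}\*v$.
For $j\le1$ this is direct.
For $j\ge2$ we recursively evaluate the terms of
\[
(\*B^j)_{ab}\,\*v=\sum_{c=0}^{k-1}(\*B^{\lceil j/2\rceil})_{ac}\Big((\*B^{\lfloor j/2\rfloor})_{cb}\,\*v\Big)
\]
one at a time.
Each call stores a constant number of indices and vectors of length $r$, and makes $2k$ recursive calls.
The recursion has depth at most $\lceil\log_2 2k\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:solve} it suffices to compute, modulo a suitable prime $p\le N^{O(1)}$, the determinant of an $n\times n$ matrix whose entries are computable in logarithmic space.
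Let $r=\lceil n/k\rceil\le2n/k$, and pad the matrix with an identity block to order $kr\le2n$.
Evaluate the circuit of Lemma~\ref{lem:krylov} by Lemma~\ref{lem:eval}(b).
This takes time $N^{O(1)}$ and space $O(r\log N)$, apart from reading the inputs of the circuit.
Whenever an input is read, compute it by Lemma~\ref{lem:short}.
The total time is $N^{O(1)}2^{O(\log^2k)}$ and the total space is $O(r\log k\log N)$.

For the last statement of the theorem, let $c>0$ and take $k=2^{\lceil(c+1)\sqrt{\log n}\,\rceil}$, which is at most $n$ for large $n$.
Then $\log^2k=O(\log n)$, and $\log k\log N=O(2^{\sqrt{\log n}})$ because $N\le\poly(n)$.
\end{proof}

\paragraph*{From small displacement rank to block Toeplitz matrices}
\begin{proof}[Proof of Theorem~\ref{thm:structured}]
Let $\*L(\*g)$ be the lower triangular Toeplitz matrix with columns $\*g,\*Z\*g,\dots,\*Z^{n-1}\*g$.
Since $\*Z^n=\*0$, telescoping gives the formula of \cite{KKM79}:
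\[
\*A=\sum_{i=0}^{n-1}\*Z^i(\nabla\*A)(\*Z^\top)^i=\sum_{j=1}^r\*L(\*g_j)\*L(\*h_j)^\top .
\]
In particular the entries of $\*A$ are computable in logarithmic space.
Let $\*V$ and $\*V'$ be the $n\times rn$ matrices with blocks $\*L(\*g_j)$ and $\*L(\*h_j)$ respectively.
Then $\*A=\*V\*V'^\top$, and by taking a Schur complement,
\[
\det\*A=\det\begin{pmatrix}\*I&-\*V'^\top\\ \*V&\*0\end{pmatrix}.
\]
The last matrix is an $(r+1)\times(r+1)$ array of Toeplitz matrices of order $n$.
Index its rows and columns by pairs (block, position), and sort them by position first.
This preserves the determinant and produces a block Toeplitz matrix with blocks of order $r+1$.
By Theorem~\ref{thm:main} and Lemma~\ref{lem:eval}(b,c), we can compute $\det\*A$ modulo any sufficiently large prime $p\le N^{O(1)}$ within either of the claimed bounds.

To apply Lemma~\ref{lem:solve}, we also need short generators for the matrices \eqref{eq:queries}.
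We have $\*I=\*Z^\top\*Z+\*e_n\*e_n^\top$.
With $\*v=\*Z\*A^\top\*e_n$ this gives $\*Z\*A^\top\*A\*Z^\top=(\*A-\nabla\*A)^\top(\*A-\nabla\*A)+\*v\*v^\top$, and so
\[
\nabla(\*A^\top\*A)=\*A^\top(\nabla\*A)+(\nabla\*A)^\top(\*A-\nabla\*A)-\*v\*v^\top .
\]
Moreover $\nabla\*I=\*e_1\*e_1^\top$ and $\nabla(\*c\,\*e_i^\top)=\*c\,\*e_i^\top-(\*Z\*c)(\*Z\*e_i)^\top$.
Thus each matrix \eqref{eq:queries} has integer generators of length $2r+4$, computable in logarithmic space.
The first paragraph, which holds for generators of any length, applies to them.

Finally, a Toeplitz matrix has generators of length $2$, and a Hankel matrix becomes Toeplitz when its columns are reversed.
\end{proof}

\paragraph*{From polynomial problems to small displacement rank}
\begin{proof}[Proof of Corollary~\ref{cor:poly}]
First consider a finite field of size $N^{O(1)}$, given as $\FF_{p_0}[\xi]/(\varphi)$, and a matrix $\*A$ over it with generators of constant length.
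Lift the generators to $\ZZ[\xi]$.
The lifted determinant is a polynomial in $\xi$ with polynomially bounded degree and bit length.
We compute it modulo large primes by interpolation and the preceding proof, recover it by Fact~\ref{fact:hab}, and map it back to the field.
If $\*A$ is nonsingular, then $(\*A^{-1}\*b)_i=\det(\*A+\*b\*e_i^\top)/\det\*A-1$.
So determinants and nonsingular systems with generators of constant length are in logarithmic space over these fields as well.

(i) Let $f,g$ be polynomials in $x$ of degrees $n\ge m$.
For $0\le j<m$, let $\*R_j$ be the square matrix of the linear map that sends a pair $(a,b)$, with $\deg a<m-j$ and $\deg b<n-j$, to the quotient of $af+bg$ by $x^j$.
The Euclidean algorithm produces a remainder of degree $j$ if and only if $\det\*R_j\ne0$.
In that case the unique pair $(a,b)$ mapped to $1$ consists of the cofactors of the monic remainder $af+bg$ \cite[Section~6.10]{GG13}.
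The matrix $\*R_j$ consists of two Toeplitz matrices side by side, so it has generators of length $3$.

(ii) For $g=f'$, the numbers $\det\*R_j$ are, up to explicit signs, the signed subresultant coefficients of $f$ and $f'$.
The number of distinct real roots is the generalized count of sign permanences minus sign variations in the sequence of these coefficients \cite[Section~4.2]{BPR06}.
This count takes one scan of the sequence.

(iii) Gao's decoder \cite{Gao03} interpolates the received word, selects by its degree one remainder and its cofactor in a Euclidean algorithm, and divides the remainder by the cofactor.
The two inputs of the Euclidean algorithm are sums of iterated products of polynomials, so they can be computed by lifting and Fact~\ref{fact:hab}.
The second step is (i), and the division is a triangular Toeplitz system.
\end{proof}

\paragraph*{From matrix products to block Toeplitz matrices}
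\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\*X_1,\dots,\*X_m$ be integer matrices of order $w$, where $m\ge1$, with entries of absolute value at most $\mu\ge1$.
Let $\*E_{a,b}$ be the $3\times3$ matrix units, with indices read modulo $3$.
Define matrices of order $3w$ by
\[
\*C_{2i}=\*I\quad(0\le i\le m),\qquad \*C_{2i-1}=-\*E_{i-1,i}\otimes\*X_i\quad(1\le i\le m).
\]
Let $\gamma=3w(m+1)\mu$, and let $y\ge4\gamma^{m+2}$ be a power of two with polynomially many bits.
Consider the block Hankel matrix
\[
\*H=\big(y^{\lceil(i+j)^2/2\rceil}\,\*C_{i+j}\big)_{0\le i,j\le m}.
\]
We have $i^2+j^2=\lceil(i+j)^2/2\rceil+\lfloor(i-j)^2/2\rfloor$.
Hence $\*H=\*D\*M\*D$, where $\*D$ is block diagonal with blocks $y^{i^2}\*I$, and $\*M_{ij}=y^{-\lfloor(i-j)^2/2\rfloor}\*C_{i+j}$.
Write $\*M=\*I-\*W+\*R$, where $-\*W$ consists of the blocks with $|i-j|=1$ and $\*R$ of those with $|i-j|\ge2$.
In the maximum row sum norm, $\|\*W\|\le\gamma$ and $\|\*R\|\le\gamma/y^2$.

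View $\*W$ as a digraph on the pairs $(i,a)\in\{0,\dots,m\}\times\ZZ_3$, with matrices of order $w$ as weights.
Its arcs are $(i-1,i-1)\to(i,i)$ and $(i,i-1)\to(i-1,i)$, both of weight $\*X_i$.
The arcs of the first kind form a path through the vertices $(i,a)$ with $a-i\equiv0$.
The arcs of the second kind go from vertices with $a-i\equiv-1$ to vertices with $a-i\equiv1$, so none of them lies on a path of length two.
Thus $\*W^{m+1}=\*0$, we have $\|(\*I-\*W)^{-1}\|\le\gamma^{m+1}$, and the block of $(\*I-\*W)^{-1}$ in row $(0,0)$ and column $(m,m)$ is $\*X_1\cdots\*X_m$.

Since $\gamma^{m+1}\|\*R\|\le1/2$, the matrix $\*M$ is invertible and
\[
\|\*M^{-1}-(\*I-\*W)^{-1}\|\le2\gamma^{2m+2}\|\*R\|<1/2 .
\]
As $\*M^{-1}=\*D\*H^{-1}\*D$, each entry of $\*X_1\cdots\*X_m$ is the integer nearest to $y^{m^2}$ times the corresponding entry of $\*H^{-1}$.
That entry is a coordinate of the solution of one system whose right side is a standard basis vector.
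Building $\*H$ needs only shifts and sign changes, and the final division and rounding are in $\TC^0$ by Fact~\ref{fact:hab}.

Reversing the block columns makes $\*H$ block Toeplitz.
Sorting rows and columns by their position within a block then gives a $3w\times3w$ array of Toeplitz matrices, which has displacement rank at most $6w$.
\end{proof}

In the other direction, any algorithm for products of integer matrices of order $O(r)$ can evaluate the product gates in the proof of Theorem~\ref{thm:structured}, after which we reduce modulo $p$.
The depth is constant, so only a constant number of calls are active at once.
This proves the equivalence of space complexities stated after Theorem~\ref{thm:hard}.

\end{document}
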